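# Iterated Data Augmentation Learns as Well as Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data augmentation exploits a symmetry of the data without building it into a model. Its theory mostly concerns transforms of one observation at a time, whose benefit is limited by the number of orbits. We let a group act on $k$ observations at once, and apply it repeatedly to random $k$-tuples of the dataset. We prove that this alone learns the data distribution. On a sample space with $q$ points, the law of the augmented data has $\chi^2$ risk essentially at most $D/n$, where $D$ counts the eigenvalues below $\gamma$ of an explicit one-sample operator. The sample size and running time need only be polynomial in $k$, $D$, $1/\gamma$ and $\log q$. When $\gamma$ is the spectral gap, $D$ is the dimension of the set of invariant laws, and the risk matches that of maximum likelihood, including the constant. The group and its action are arbitrary. It follows that augmented empirical risk minimization generalizes over every class of bounded losses. We also prove asymptotic efficiency, allow approximate invariance, and study Markov random fields.

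**Keywords:** Data Augmentation, Efficiency, Empirical Risk Minimization, Invariance, Kac Walk

## 1. Introduction

Many learning problems come with a symmetry: a mirrored photograph is about as plausible as the original. Data augmentation exploits this by training on transformed copies of the data. It requires a program that applies the transforms, but no likelihood and no special architecture.

Chen, Dobriban and Lee (2020) modeled the symmetry as an equality in distribution $gX=_dX$. They identified augmentation with averaging over group orbits, and deduced that it reduces variance. This leaves open how much of the work of a statistical model augmentation can do. They found that it can be less efficient than maximizing the likelihood under the invariance constraint. Moreover, a group $G$ acting on $q$ points has at least $q/|G|$ orbits. Since $q$ is exponential in the dimension, flips and shifts alone cannot make a distribution learnable.

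Many symmetries, however, involve several observations. Independent parts may be exchanged between two data points. Two trajectories of a Markov chain that meet may exchange their futures. In each case a group acts on pairs and preserves their joint law. The outputs are again independent samples, so they can be recombined with other data points indefinitely.

In this paper, we show that iterating such a symmetry is as good as fitting the model that the symmetry defines. There are two obstacles. The resulting Markov chain on datasets is reducible, and in general we cannot describe its components. Also, the data occupy an exponentially small part of the sample space, so there is no evident reason to trust a linearization around the true law. We prove that the linearization nevertheless controls the risk.

Our main contributions are the following.

1. We define the augmentation walk, together with an operator $A$ that acts on functions of a single observation (Section 3).

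2. Let $D$ be the number of eigenvalues of $A$ below $\gamma$. For fixed $k$ and $\varepsilon$, we prove that the law $\hat P_t$ of an augmented data point satisfies
$$\mathbb E\,\chi^2(\hat P_t\|P)\le\frac{(1+\varepsilon)D+\varepsilon}{n}\quad\text{if}\quad n\gtrsim\frac{(D+\log q)\log q}{\gamma},\quad t\gtrsim\frac{\log q}{\gamma}.$$
Here $t$ is proportional to the number of transforms per observation. For $t=\infty$, it suffices that $n\gtrsim(D+\log q)/\gamma$. We also give lower bounds (Section 4.2).

3. We deduce a generalization bound with no complexity term for the hypothesis class, and show that augmented M-estimators are asymptotically efficient. In discrete exponential families, this closes the gap between the augmented and constrained MLE (Sections 4.3 and 4.4).

4. We compute two examples (Section 5), and give a bias-variance tradeoff under approximate invariance (Section 6).

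5. For Markov random fields with few metastable states, we show that exchanging single sites between observations learns the law in polynomial time, without estimating a parameter (Section 7).

## 2. Some related work

**Augmentation of single observations.** The framework of Chen et al. (2020) also allows groups acting on a whole dataset, as for U-statistics, and gives variance reduction there. Later quantitative results concern groups acting on one observation. They include sharp gains for kernel and projection estimators (Mei et al., 2021; Tahmasebi and Jegelka, 2023; Tahmasebi et al., 2026).

**Augmentation by recombination.** Exchanging parts of examples is used in vision, language and reinforcement learning (Yun et al., 2019; Andreas, 2020; Pitis et al., 2020). Kuntz et al. (2022) analyze it for product laws. Teshima and Sugiyama (2021) resample along a causal graph and prove a Rademacher bound. These analyses use an explicit factorization of the law, which we do not have.

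**Markov chains started from data.** The closest result is due to Koehler, Lee and Vuong (2024). They show that a reversible chain with $K$ small eigenvalues mixes when started from $\tilde O(K)$ samples of its stationary law. This is the analogue of our theorem for $k=1$, where the evolution is linear, and we borrow the idea of counting small eigenvalues. In their applications the chain comes from a fitted model.

**Kac walks and conditional sampling.** Our walk is a particle system of the type introduced by Kac (1956). Spectral gaps and entropy decay are known for various collision rules and their nonlinear limits (Carlen et al., 2003; Caputo, 2008; Caputo and Sinclair, 2018; Caputo and Morellini, 2025; Abbaszadeh Minab et al., 2026). Those results allow arbitrary starting points. We start from data and follow one output, and in return we cover every reversible rule. Markov bases (Diaconis and Sturmfels, 1998) are moves that connect all datasets with a given sufficient statistic. Conditioning on that statistic is asymptotically efficient in fixed exponential families (Portnoy, 1977). We assume no connectivity.

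**Techniques.** Orthogonal expansions around equilibrium appear in kinetic theory (Bodineau et al., 2017). Our weighted estimate is in the spirit of decay bounds for the number of excitations of a Bose gas (Mitrouskas and Pickl, 2023).

## 3. Methodology

### 3.1 The augmentation walk

Let $X_1,\dots,X_n$ be i.i.d. from a law $P$ on a Polish space $\mathcal X$, with empirical measure $P_n$. We write $Pf=\int f\,dP$. A group $G$ acts measurably on $\mathcal X^k$, where $k\le n$. We draw $g$ from a law $\mathbb Q$ with $g=_dg^{-1}$, such as the Haar measure or the uniform law on a symmetric set of generators. *Exact invariance* means that, for almost every $g$,
$$gZ=_dZ,\qquad Z=(X_1,\dots,X_k).\tag{1}$$

> **Algorithm 1 (Augmentation walk).**
> **Input:** the data and a time $t$.
> 1. Draw $N\sim\mathrm{Poisson}(nt/(2k))$.
> 2. Repeat $N$ times: choose a uniform ordered $k$-tuple of distinct indices, draw $g\sim\mathbb Q$, and overwrite these $k$ data points by their image under $g$.
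> 3. Return a uniformly chosen data point.

Let $\hat P_t$ be the law of the output given the original data. By (1), the overwritten dataset has law $P^n$ at all times. For $t=\infty$, we let $\hat P_\infty$ be the conditional expectation of $P_n$ given the events that the walk leaves invariant. On a finite space, this is the average of $P_n$ over the orbit of the dataset under all sequences of moves.

For a loss $L$, *augmented empirical risk minimization* (ERM) minimizes $\hat P_tL(\theta,\cdot)$. Each run of Algorithm 1 supplies an unbiased stochastic gradient of this objective.

### 3.2 Conserved statistics

Let $L_0^2$ be the space of centered functions in $L^2(P)$, and put $f^\oplus(z)=f(z_1)+\dots+f(z_k)$. Define a self-adjoint operator $0\preceq A\preceq I$ on $L^2_0$ by
$$\langle f,Af\rangle=\frac1{4k}\,\mathbb E\big[f^\oplus(Z)-f^\oplus(gZ)\big]^2.\tag{2}$$
In kinetic theory, this is the linearized collision operator. Its kernel $\mathcal C$ consists of the *conserved statistics*, whose sample means the walk never changes. Let $\Pi$ be the orthogonal projection onto $\mathcal C$, and let $D_0=\dim\mathcal C$. Let $D(\gamma)$ be the dimension of the spectral subspace of $A$ for $[0,\gamma)$.

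**The model defined by a symmetry.** Suppose that $\mathcal X$ is finite and $P$ is positive. A law proportional to $e^hP$, with $h$ centered, satisfies (1) exactly when $h\in\mathcal C$. The positive invariant laws therefore form an exponential family of dimension $D_0$. For the MLE in this family, $n$ times the $\chi^2$ loss has a limit law with mean $D_0$. By the local asymptotic minimax theorem, no estimator does better (van der Vaart, 1998, Chapter 8). Thus $D_0/n$ is our benchmark.

## 4. Theoretical results under exact invariance

We assume (1) throughout this section.

### 4.1 General functions

**Lemma 1 (Variance of augmented means).** *Let $f\in L^2_0$, $t\in[0,\infty]$ and $\tau=\min\{t,n/(2k)\}$. Then $\mathbb E\hat P_tf=0$, and*
$$\|\Pi f\|^2\le n\operatorname{Var}(\hat P_tf)\le\langle f,(I+\tau A)^{-1}f\rangle.$$

*Proof.* See Appendix A.2. ∎

As $n,t\to\infty$, only the conserved part of $f$ contributes to the variance. To learn $P$, however, we must sum the variances of about $q$ functions. The polynomial decay in Lemma 1 would then require $n$ to be a power of $q$.

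### 4.2 Learning the distribution

Here $\mathcal X$ has $q$ points of positive mass, and
$$\chi^2(\hat P\|P)=\sum_x\frac{(\hat P(x)-P(x))^2}{P(x)}.$$
On a general $\mathcal X$, Theorems 2 and 3 hold for the laws induced on any partition into $q$ cells of positive mass.

**Theorem 2 (Augmentation learns the distribution).** *Let $\gamma\in(0,1]$ and $D=D(\gamma)$, and let $r\ge k$ be an integer. If*
$$n\ge\frac{96\,kr(D+r)}{\gamma}\qquad\text{and}\qquad t\ge\frac{4r}{\gamma},$$
*then*
$$\mathbb E\,\chi^2(\hat P_t\|P)\le\frac{\bar D}{n},\qquad\text{where}\quad\bar D=\Big(1+\frac2r\Big)D+5qe^{-r}.$$

*Proof.* See Appendix A.3. ∎

**Interpretation.** Without augmentation, the risk is $(q-1)/n$. Taking $r=k+\lceil\log(q/\varepsilon)+1/\varepsilon\rceil$ gives $\bar D\le(1+2\varepsilon)D+5\varepsilon$. If $\gamma$ is the smallest positive eigenvalue of $A$, then $D=D_0$ and we attain the benchmark. No gap is required, though: each statistic that changes slowly costs as much as one more parameter. Algorithm 1 does not need to know these statistics.

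The proof uses the Hoeffding decomposition. A move changes the degree of a function only slightly, and at low degrees the walk damps every factor outside the slow subspace. Hence the other directions can survive only by reaching degree $r$, which costs a factor exponential in $r$.

If running time is not a concern, a different argument saves a factor of $r$ in the sample size.

**Theorem 3 (Averaging over the whole orbit).** *Let $\gamma\in(0,1]$ and $D=D(\gamma)$, and let $r\ge k$ be an integer. If $\eta:=256k(D+r)/(\gamma n)\le1/2$, then*
$$\mathbb E\,\chi^2(\hat P_\infty\|P)\le\frac{D+128(D\eta+q\eta^r)}{n}.$$

*Proof.* See Appendix A.4. ∎

**Proposition 4 (Lower bounds).**

1. *If $\mathcal X$ is finite and $0<t<\infty$, then*
$$n\,\mathbb E\chi^2(\hat P_t\|P)\ge\operatorname{tr}e^{-2tA}\ge\max\{D_0,\ e^{-2}D(1/t)\}.$$
2. *For all integers $m,d\ge1$, there is an example with $k=2$, $q=m2^d$, $\gamma=1/(4m)$ and $D(\gamma)=m-1$, in which $\mathrm{TV}(\hat P_t,P)\ge1/4$ for every $t$ whenever $n\le md/2$.*

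*Proof.* See Appendix A.5. ∎

Thus the small eigenvalues of $A$ govern the risk from both sides. For $d\ge\log_2m$, part 2 shows that order $(\log q)/\gamma$ samples can be necessary. In particular, the sample size in Theorem 3 has the optimal order for fixed $k$ and $\gamma$. We do not know whether the extra factor $r$ in Theorem 2 is needed.

### 4.3 ERM and M-estimators

**Corollary 5 (Generalization for arbitrary classes).** *Let $\mathcal X$ be finite and assume the conditions of Theorem 2. For every parameter set $\Theta$ and every loss with values in $[0,1]$,*
$$\mathbb E\sup_{\theta\in\Theta}\big|\hat P_tL(\theta,\cdot)-PL(\theta,\cdot)\big|\le\tfrac12\sqrt{\bar D/n}.$$
*Hence augmented ERM has expected excess risk at most $\sqrt{\bar D/n}$.*

*Proof.* The supremum is at most $\mathrm{TV}(\hat P_t,P)\le\frac12\chi^2(\hat P_t\|P)^{1/2}$. Apply Jensen's inequality. The excess risk is at most twice the supremum. ∎

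This covers neural networks of any size. For smooth parametric problems on a general $\mathcal X$, we can also identify the limit law.

**Theorem 6 (Asymptotic normality).** *Fix $P$ and the augmentation, and let $\theta_0$ minimize $PL(\theta,\cdot)$ over an open subset of $\mathbb R^p$. Assume that:*

- *$L(\cdot,x)$ is differentiable at $\theta_0$ for almost every $x$, with gradient $\nabla L(x)$;*
- *$L(\cdot,x)$ is $\dot L(x)$-Lipschitz on a fixed neighborhood of $\theta_0$, where $\dot L\in L^2(P)$;*
- *the risk has a second-order expansion at $\theta_0$ with nonsingular Hessian $V$.*

*If $t_n\to\infty$ and the augmented ERM $\hat\theta_n$ is consistent, then*
$$\sqrt n(\hat\theta_n-\theta_0)=-V^{-1}\sqrt n\,P_n\Pi\nabla L+o_p(1)\ \Rightarrow\ \mathcal N\big(0,\,V^{-1}\operatorname{Cov}(\Pi\nabla L)\,V^{-1}\big).$$

*Proof.* See Appendix A.6. ∎

**Efficiency.** The score of any smooth path of invariant laws through $P$ lies in $\mathcal C$. Conversely, if $h\in\mathcal C$ has a finite moment generating function near zero, it is the score of the invariant laws proportional to $e^{\epsilon h}P$. Suppose that such $h$ are dense in $\mathcal C$, as they are for finite $\mathcal X$ and in our examples. Then $\mathcal C$ is the tangent space of model (1). The influence function in Theorem 6 is the projection of the classical one onto this space, so the covariance is the semiparametric efficiency bound (van der Vaart, 1998, Section 25.3).

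### 4.4 Implications for MLE

We return to the comparison between the augmented and constrained MLE raised by Chen et al. (2020).

**Corollary 7 (Augmentation matches the constrained MLE).** *Let $p_\theta\propto\exp(\theta^\top T)$ be a minimal exponential family on a finite set, with $T$ integer-valued. Let a permutation group $G_0$ preserve $p_{\theta_0}$. There is an augmentation on tuples, depending only on $T$ and $G_0$, for which the augmented MLE with $t_n\to\infty$ has the same limit law as the MLE constrained to $G_0$-invariant laws.*

*Proof.* See Appendix A.7. ∎

## 5. Examples

**Independent coordinates.** Let $P$ be a positive product law on $\{0,\dots,s-1\}^d$. The group $\mathbb Z_2^d$ exchanges a uniformly random set of coordinates between two observations. On Hoeffding components involving exactly $\ell$ coordinates, (2) gives the eigenvalue $(1-2^{1-\ell})/2$. Hence $D(1/4)=d(s-1)$.

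Here $\hat P_\infty$ is the product of the empirical marginals, and its exact risk is $(1+(s-1)/n)^d-1$. For fixed $s$, Theorem 3 recovers both the leading constant and the threshold $n\asymp d$.

**Gaussian data.** Let $P=\mathcal N(0,\Sigma)$ on $\mathbb R^d$, with $\Sigma$ unknown and nonsingular. Rotate pairs by a uniform angle:
$$(x,y)\mapsto(x\cos\alpha+y\sin\alpha,\ y\cos\alpha-x\sin\alpha).$$
On Hermite polynomials of degree $\ell$, the eigenvalue of $A$ is $(1-2\mathbb E\cos^\ell\alpha)/2$. It vanishes for $\ell=2$ and is at least $1/8$ for every other $\ell\ge1$. So $D(1/8)=d(d+1)/2$, the number of free entries of $\Sigma$. Theorem 2 applies to grids with exponentially many cells, at a sample size polynomial in $d$.

## 6. Extension to approximate invariance

Now let $P$ be arbitrary, and measure the failure of (1) by
$$\delta=\mathbb E_g\mathrm{TV}(gZ,Z).$$
Errors accumulate along the walk, so we run Algorithm 1 on a uniformly random subset of $m$ observations, drawn afresh in each run. Call the output law $\hat P_t^{(m)}$. The number of moves per run no longer depends on $n$.

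For the analysis, let $J$ and $J'$ be the laws of $(Z,gZ)$ and $(gZ,Z)$. The *corrected move* accepts a proposal with probability $d(J\wedge J')/dJ$, and otherwise stays put. It is reversible for $P^k$. Define $D^\circ(\gamma)$ by using the corrected move in (2). The algorithm itself makes no correction.

**Theorem 8 (Bias-variance tradeoff).** *Let $\mathcal X$ have $q$ points of positive mass. Suppose that $m\le n$ and $t<\infty$ satisfy the conditions of Theorem 2, with $m$ in place of $n$ and $D=D^\circ(\gamma)$. Then*
$$\mathbb E\,\mathrm{TV}(\hat P_t^{(m)},P)\le\frac12\sqrt{\frac{\bar D}{n}}+\frac{mt}{2k}\,\delta.$$

*Proof.* See Appendix B.1. ∎

The first term is the same as under exact invariance. The second does not grow with $n$, since $m$ and $t$ can be kept at their thresholds.

## 7. A case study on Markov random fields

Let $P$ be a Markov random field on $\{0,\dots,s-1\}^d$, $s\ge2$, for a known graph of maximum degree $\Delta$. Assume that every conditional probability $P(x_v\mid x_{-v})$ is at least $b>0$. The potentials are unknown. The model has dimension
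$$D_{\rm cl}=\sum_{S}(s-1)^{|S|}\le ds^{\Delta+1},$$
where $S$ ranges over the nonempty cliques.

Given two observations, choose a uniform site $v$. If they agree on its neighborhood $N(v)$, exchange their values at $v$. These involutions satisfy (1), because $P(x)=P(x_{-v})P(x_v\mid x_{N(v)})$.

Let $K(\lambda)$ be the number of eigenvalues below $\lambda$ of the Glauber form $\mathcal E(f)=\sum_v\mathbb E\operatorname{Var}(f\mid X_{-v})$ on $L^2_0$. At high temperature, $K(\lambda)=0$ for a constant $\lambda$. In general, it counts metastable modes.

**Theorem 9 (Site exchanges learn Markov random fields).** *There is a constant $C$, depending only on $s,b,\Delta$, with the following property. For every $\lambda\in(0,1]$, if $n\ge Cd^2(d+K(\lambda))/\lambda$ and $t\ge Cd^2/\lambda$, then*
$$\mathbb E\,\chi^2(\hat P_t\|P)\le\Big(1+\frac1d\Big)\frac{D_{\rm cl}+K(\lambda)}{n}.$$
*Moreover, $D_0=D_{\rm cl}$.*

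*Proof.* See Appendix B.2. ∎

When $K(\lambda)=0$, this is the asymptotic risk of maximum likelihood, obtained by comparing and swapping symbols. Estimators tailored to this model become accurate at smaller sample sizes. However, local criteria such as pseudolikelihood generally lose efficiency (see Koehler et al., 2023). By Theorem 6, pseudolikelihood becomes asymptotically efficient once it is augmented by these exchanges.

## Appendix A. Proofs under exact invariance

### A.1 Preliminaries

Let $Mu(z)=\mathbb E_gu(gz)$. By (1) and the symmetry of $\mathbb Q$, this Markov kernel is reversible for $P^k$. The proofs of Lemma 1 and Theorems 2 and 3 use no other property of it.

Tuples are chosen in random order, so we may average $M$ over relabelings of its $k$ coordinates. This changes neither the walk nor $A$. Put $\Lambda=(I-M)/2$. Then $0\preceq\Lambda\preceq I$, $\Lambda1=0$, and
$$\langle f^\oplus,\Lambda f^\oplus\rangle=k\langle f,Af\rangle.\tag{3}$$

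For a $k$-set $S\subseteq[n]$, let $\Lambda_S$ act on the coordinates in $S$. With $S$ uniform, the walk has generator $-H$, where
$$H=\frac nk\,\mathbb E_S\Lambda_S.$$
As elements of $L^2(P^n)$, we have $\hat P_tf=e^{-tH}P_nf$. For $t=\infty$, the operator $e^{-tH}$ is the projection onto $\ker H$.

Let $\mathcal H$ be the space of symmetric centered functions in $L^2(P^n)$, which $H$ preserves. Writing $L^2(P)=\mathbb R1\oplus L^2_0$ in each coordinate gives the orthogonal decomposition $F=\sum_jF_j$ of Hoeffding (1948). The *degree* $j$ is the number of nonconstant factors.

Finally, let $f_1,\dots,f_{q-1}$ be an orthonormal basis of the centered functions that are constant on cells. Then
$$\mathbb E\chi^2(\hat P_t\|P)=\sum_a\|e^{-tH}P_nf_a\|^2.\tag{4}$$

### A.2 Proof of Lemma 1

Stationarity gives $\mathbb E\hat P_tf=0$. The function $P_n\Pi f$ lies in $\ker H$ and is orthogonal to $P_n(f-\Pi f)$. This gives the lower bound.

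For the upper bound, take a unit vector $U\in\mathcal H$ and let $F=e^{-tH}U$. Write $F_1=\sum_i\varphi(x_i)$, so that $\|F_1\|^2=n\|\varphi\|^2$. The conditional expectation of $F$ given the first $k$ coordinates is $\varphi^\oplus+\rho$, where
$$\|\rho\|^2=\sum_{j=2}^k\frac{\binom kj}{\binom nj}\|F_j\|^2\le\frac{k^2}{n^2}\|F-F_1\|^2.$$
This conditional expectation commutes with $\Lambda_{[k]}$. Since $F$ is symmetric, it follows that $\|\Lambda^{1/2}(\varphi^\oplus+\rho)\|^2\le\frac kn\langle F,HF\rangle$. By (3),
$$n\langle\varphi,A\varphi\rangle\le2\langle F,HF\rangle+\frac{2k}n\|F-F_1\|^2.$$
Therefore
$$n\langle\varphi,(I+\tau A)\varphi\rangle\le\|F\|^2+2\tau\langle F,HF\rangle\le1,$$
where we used $e^{-2tx}(1+2\tau x)\le1$ for $x\ge0$. By Cauchy–Schwarz,
$$\langle\hat P_tf,U\rangle^2=\langle f,\varphi\rangle^2\le\frac1n\langle f,(I+\tau A)^{-1}f\rangle.$$
Taking the supremum over $U$ finishes the proof. ∎

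### A.3 Proof of Theorem 2

We may assume $t<\infty$, since (4) is nonincreasing in $t$. Let $\mathcal V$ be the spectral subspace of $A$ for $[0,\gamma)$, and let $\mathcal W$ be its orthogonal complement in $L_0^2$. Choosing one of $\mathbb R1,\mathcal V,\mathcal W$ in each coordinate decomposes $L^2(P^n)$ into orthogonal subspaces, which we call *patterns*. Let $F_j^{\mathcal V}$ be the part of $F_j$ in patterns with no $\mathcal W$.

**Step 1: weights.** Define
$$\kappa=\frac{24k}{\gamma n}\le\frac1{4r(D+r)},\qquad w_j=\kappa^{j-1}(j!)^2.$$
Then $w_1=1$ and $w_j/w_{j-1}=\kappa j^2$. So $w_j$ is nonincreasing for $j\le2r$, and $w_r\le4^{1-r}$. On $\mathcal H$, define the positive semidefinite operators
$$\Omega F=\sum_{j=1}^rw_jF_j,\qquad\Gamma F=F_1^{\mathcal V}+2\sum_{j=2}^rw_jF_j^{\mathcal V}.$$
We will prove that, for every $F\in\mathcal H$,
$$\langle\Omega F,HF\rangle\ge\frac\gamma8\Big(\langle F,\Omega F\rangle-\langle F,\Gamma F\rangle-w_r\|F\|^2\Big).\tag{5}$$

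**Step 2: one tuple.** Fix $S$. Let $F^{m,\ell}$ be the part of $F$ with $m$ nonconstant factors outside $S$ and $\ell$ inside $S$. Put $R^m=\sum_{\ell\ge2}F^{m,\ell}$. The self-adjoint operator $\Lambda_S$ preserves $m$ and annihilates the parts with $\ell=0$. Hence
$$\langle\Omega F,\Lambda_SF\rangle=\sum_{m=0}^{r-1}\big\langle w_{m+1}F^{m,1}+\Omega R^m,\ \Lambda_S(F^{m,1}+R^m)\big\rangle.$$
Let $a_m=\|\Lambda_S^{1/2}F^{m,1}\|$ and $b_m=\|R^m\|$. We have $\|\Omega R^m\|\le w_{m+1}b_m$ and $\|\Lambda_S\|\le1$. So the $m$-th term is at least
$$w_{m+1}(a_m^2-2a_mb_m-b_m^2)\ge w_{m+1}\big(\tfrac12a_m^2-3b_m^2\big).\tag{6}$$

**Step 3: the positive term.** The function $F^{m,1}$ is symmetric in the coordinates of $S$. It therefore equals $\sum_{i\in S}\varphi(x_i;x_{S^c})$, with $\varphi$ centered in its first argument. Apply (3) for fixed $x_{S^c}$, and use $A\succeq\gamma\Pi_{\mathcal W}$. This shows that $a_m^2$ is at least $\gamma$ times the squared norm of the part of $F^{m,1}$ whose nonconstant factor in $S$ is $\mathcal W$.

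Consider a pattern of degree $j\le r$ that has a $\mathcal W$ in position $i$. The probability that $S$ contains $i$ and no other nonconstant position is at least
$$\frac kn\Big(1-\frac{(j-1)(k-1)}{n-1}\Big)\ge\frac k{2n}.$$
Consequently,
$$\frac nk\,\mathbb E_S\sum_{m<r}\tfrac12w_{m+1}a_m^2\ge\frac\gamma4\sum_{j=1}^rw_j\big(\|F_j\|^2-\|F_j^{\mathcal V}\|^2\big).\tag{7}$$

**Step 4: the negative term.** A pattern of degree $j$ contributes to $b_m^2$ when $S$ contains exactly $\ell=j-m\ge2$ of its nonconstant positions. This has probability at most $\binom j\ell(k/n)^\ell$. Since $m<r$ and $\ell\le k\le r$, only degrees $2\le j\le2r$ contribute. For $2\le\ell\le j$,
$$\ell!\binom j\ell\le\Big(\frac{j!}{(j-\ell+1)!}\Big)^2=\frac{w_j}{\kappa^{\ell-1}w_{j-\ell+1}}.$$
So the coefficient of $\|F_j\|^2$ in $\frac nk\mathbb E_S\sum_{m<r}3w_{m+1}b_m^2$ is at most
$$3w_j\sum_{\ell\ge2}\frac1{\ell!}\Big(\frac k{n\kappa}\Big)^{\ell-1}\le\frac\gamma8w_j,$$
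because $k/(n\kappa)=\gamma/24$. Using $w_j\le w_r$ for $r<j\le2r$, we obtain
$$\frac nk\,\mathbb E_S\sum_{m<r}3w_{m+1}b_m^2\le\frac\gamma8\sum_{j=2}^rw_j\|F_j\|^2+\frac\gamma8w_r\|F\|^2.\tag{8}$$
Combine (6), (7) and (8), keeping only half of the nonnegative term $j=1$ in (7). This proves (5).

**Step 5: integration in time.** Fix $U\in\mathcal H$, and let $F(t)=e^{-tH}U$ and $\Phi(t)=\langle F(t),\Omega F(t)\rangle$. By (5),
$$\Phi'(t)\le-\frac\gamma4\Big(\Phi(t)-\langle F(t),\Gamma F(t)\rangle-w_r\|U\|^2\Big).$$
Also $\Phi(0)\le\|U\|^2$. For $t\ge4r/\gamma$ we have $e^{-\gamma t/4}+w_r\le5e^{-r}$. Gronwall's inequality thus gives
$$\|F(t)_1\|^2\le\Phi(t)\le\langle U,\Gamma_tU\rangle+5e^{-r}\|U\|^2,\tag{9}$$
where
$$\Gamma_t=\int_0^t\frac\gamma4e^{-\gamma(t-u)/4}\,e^{-uH}\Gamma e^{-uH}\,du.$$
This operator is positive semidefinite, and $\operatorname{tr}\Gamma_t\le\operatorname{tr}\Gamma$.

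**Step 6: taking the trace.** On $\mathcal H$, the projection $F\mapsto F_j^{\mathcal V}$ has rank $\binom{D+j-1}j$, the dimension of the $j$-th symmetric power of $\mathcal V$. Put $c_j=w_j\binom{D+j-1}j$. Then $c_1=D$, and for $2\le j\le r$,
$$c_j=\kappa j(D+j-1)c_{j-1}\le c_{j-1}/4.$$
Moreover, $c_2=2\kappa(D+1)D\le D/(2r)$. Hence $\operatorname{tr}\Gamma\le(1+2/r)D$.

Define $\mathcal R:\mathcal H\to\mathbb R^{q-1}$ by $(\mathcal RU)_a=\langle e^{-tH}U,\sqrt nP_nf_a\rangle$. The functions $\sqrt nP_nf_a$ are orthonormal and have degree one, so $|\mathcal RU|^2\le\|F(t)_1\|^2$. Sum (9) over an orthonormal basis of $(\ker\mathcal R)^\perp$, which has fewer than $q$ elements. By (4),
$$n\,\mathbb E\chi^2(\hat P_t\|P)=\|\mathcal R\|_{\rm HS}^2\le\operatorname{tr}\Gamma+5qe^{-r}\le\bar D.\qquad∎$$

### A.4 Proof of Theorem 3

We construct control variates. Keep $\mathcal V$ and $\mathcal W$ as above. For $u\in(L_0^2)^{\otimes j}$, let $\mathsf U(u)$ be the average of $u(X_{i_1},\dots,X_{i_j})$ over distinct indices. It has degree $j$, and
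$$\|\mathsf U(u)\|^2=\|\operatorname{Sym}u\|^2\Big/\binom nj,\tag{10}$$
where $\operatorname{Sym}$ denotes symmetrization. Write $F\equiv F'$ if $F-F'$ is orthogonal to $\ker H$. Since $\ker H=\bigcap_S\ker\Lambda_S$, every function in the range of some $\Lambda_S$ is $\equiv0$.

**Step 1: a substitution rule.** For $f\in\mathcal W$, let $h=\Lambda(A^{-1}f)^\oplus$. This function is symmetric and centered. By (3), its degree-one part is $f^\oplus$, and
$$\|h\|^2\le k\langle f,A^{-1}f\rangle\le k\|f\|^2/\gamma.$$
Write its Hoeffding decomposition as $h=f^\oplus+\sum_{\ell=2}^k\sum_{|J|=\ell}h_\ell(x_J)$, and set $B_\ell f=-\frac1k\binom k\ell h_\ell$. Since $\binom k\ell\|h_\ell\|^2\le\|h\|^2$, these linear maps satisfy
$$\|B_\ell\|^2\le\frac1{k\gamma}\binom k\ell\le(k/\gamma)^{\ell-1}.$$

Let $u\in(L_0^2)^{\otimes(j-1)}$ with $j\le r$. The average of $h\otimes u$ over distinct indices is $\equiv0$. Expanding $h$ gives $\mathsf U(f\otimes u)\equiv\sum_\ell\mathsf U(B_\ell f\otimes u)$. By linearity and continuity, every tensor $u$ with at most $r$ slots satisfies
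$$\mathsf U(u)\equiv\mathsf U\big(\Pi_{\mathcal V}^{(i)}u\big)+\sum_{\ell=2}^k\mathsf U\big((B_\ell\Pi_{\mathcal W})^{(i)}u\big),\tag{11}$$
where the superscript indicates action on slot $i$.

**Step 2: iteration.** Start from $P_nf=\mathsf U(f)$, with $f\in L_0^2$, and call its single slot *open*. Apply (11) to the leftmost open slot. The first term closes that slot, and the other terms replace it by $\ell$ open slots. Stop working on a term when it has no open slot or more than $r$ slots.

A final term with $j$ slots is determined by the number of slots added at each step. These numbers sum to $j-1$, and there are at most $2j-1$ steps. Unary coding gives a binary string of length at most $3j-2$, so there are at most $8^j$ such terms. Therefore
$$P_nf\equiv\sum_{j=1}^{r+k-1}\mathsf U(T_jf),\qquad\|T_j\|^2\le64^j(k/\gamma)^{j-1}.$$
Here $T_1=\Pi_{\mathcal V}$, and $T_j$ maps into $\mathcal V^{\otimes j}$ for $j\le r$.

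**Step 3: summation.** Projection onto $\ker H$ is a contraction, and distinct degrees are orthogonal. For $j\le r$, the map $\operatorname{Sym}T_j$ has rank at most $\binom{D+j-1}j$. By (4) and (10),
$$\mathbb E\chi^2(\hat P_\infty\|P)\le\frac Dn+\sum_{j=2}^r\|T_j\|^2\frac{\binom{D+j-1}j}{\binom nj}+q\sum_{j=r+1}^{r+k-1}\frac{\|T_j\|^2}{\binom nj}.$$
Since $n\ge4r$, in the respective ranges of $j$ we have
$$\frac{\binom{D+j-1}j}{\binom nj}\le\frac Dn\Big(\frac{2(D+r)}n\Big)^{j-1},\qquad\frac1{\binom nj}\le\frac1n\Big(\frac{4r}n\Big)^{j-1}.$$
Thus
$$n\,\mathbb E\chi^2(\hat P_\infty\|P)\le D+64D\sum_{j\ge2}\eta^{j-1}+64q\sum_{j>r}\eta^{j-1}.$$
The claim follows from $\eta\le1/2$. ∎

### A.5 Proof of Proposition 4

For part 1, take the $f_a$ to be eigenfunctions of $A$, with eigenvalues $\lambda_a$. By (3), the unit vector $U_a=\sqrt nP_nf_a$ satisfies $\langle U_a,HU_a\rangle=\lambda_a$. Jensen's inequality for its spectral measure gives $\|e^{-tH}U_a\|^2\ge e^{-2t\lambda_a}$. Now sum and use (4).

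For part 2, we use a variant of product replacement (Celler et al., 1995). Let $P$ be uniform on $[m]\times\mathbb F_2^d$. The move sends $((i,x),(i,y))$ to $((i,x),(i,x+y))$, and fixes pairs with different labels $i$. It is an involution. Since $y$ and $x+y$ are independent, (2) gives
$$\langle f,Af\rangle=\frac1{4m}\mathbb E\operatorname{Var}(f\mid i).$$
So $D(1/(4m))=m-1$.

Within each label, the walk stays in the span of the observed vectors. If $n\le md/2$, at least half of the labels have fewer than $d$ observations. The support of $\hat P_t$ then has $P$-mass at most $3/4$. ∎

### A.6 Proof of Theorem 6

Let $\mathbb G_n=\sqrt n(P_n-P)$ and $\hat{\mathbb G}_n=\sqrt n(\hat P_{t_n}-P)$. The latter is a conditional expectation of the empirical process of an i.i.d. sample. By Jensen's inequality, for the classes below,
$$\mathbb E\sup_f|\hat{\mathbb G}_nf|\le\mathbb E\sup_f|\mathbb G_nf|.$$

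Write $L_\theta=L(\theta,\cdot)$. The bracketing maximal inequality for Lipschitz parametric classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) therefore gives, for small $\epsilon$ and every fixed $K$,
$$\mathbb E\sup_{\|\theta-\theta_0\|\le\epsilon}|\hat{\mathbb G}_n(L_\theta-L_{\theta_0})|\le C\epsilon,$$
$$\mathbb E\sup_{\|h\|\le K}\Big|\hat{\mathbb G}_n\big(\sqrt n(L_{\theta_0+h/\sqrt n}-L_{\theta_0})-h^\top\nabla L\big)\Big|\to0.$$
For the second bound, the class is $2\dot L$-Lipschitz in $h$, and its envelope tends to zero in $L^2(P)$ by dominated convergence.

The first bound and consistency give $\hat\theta_n-\theta_0=O_p(n^{-1/2})$, by the peeling argument of Theorem 5.52 in the same book. The second gives, uniformly for bounded $h$,
$$n\hat P_{t_n}(L_{\theta_0+h/\sqrt n}-L_{\theta_0})=\tfrac12h^\top Vh+h^\top\hat{\mathbb G}_n\nabla L+o_p(1).$$
Comparing $\hat\theta_n$ with the minimizer of this quadratic yields $\sqrt n(\hat\theta_n-\theta_0)=-V^{-1}\hat{\mathbb G}_n\nabla L+o_p(1)$.

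Finally, $\nabla L$ is centered and $\hat{\mathbb G}_n\Pi\nabla L=\mathbb G_n\Pi\nabla L$. By Lemma 1, $\hat{\mathbb G}_n(I-\Pi)\nabla L\to0$ in $L^2$, because $(I+\tau A)^{-1}\to\Pi$ strongly as $\tau\to\infty$. The central limit theorem completes the proof. ∎

### A.7 Proof of Corollary 7

The signed measures on $\mathcal X$ that annihilate $1$ and $T$ have an integer basis. The positive and negative parts of a basis vector give two tuples of equal length with the same sum of $T$. Pad all these tuples with a fixed point to a common length $k\ge1$.

Let $G$ be generated by the permutations of $\mathcal X^k$ that preserve $T^\oplus$, together with $G_0$ acting on the first coordinate. Take $\mathbb Q$ uniform. Then (1) holds. The first family of moves forces a conserved statistic to lie in the span of $1$ and $T$. The second forces it to be $G_0$-invariant.

Let the columns of $B$ be a basis of $\{\theta:\theta^\top T\text{ is }G_0\text{-invariant}\}$, which is the constrained parameter space. Then $\mathcal C$ is spanned by the entries of $B^\top(T-PT)$. With $\mathcal I=\operatorname{Cov}(T)$,
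$$\mathcal I^{-1}\Pi(T-PT)=B(B^\top\mathcal IB)^{-1}B^\top(T-PT).$$
The right side is the influence function of the constrained MLE. The augmented MLE is consistent because $\hat P_{t_n}T\to PT$ in probability. By Theorem 6, its influence function is the left side. ∎

## Appendix B. Proofs for Sections 6 and 7

### B.1 Proof of Theorem 8

By the symmetry of $\mathbb Q$, $J'$ is the law of $(Z',gZ')$ with $Z'=g^{-1}Z$. Hence $\mathrm{TV}(J,J')\le\delta$. This bounds the rejection probability of the corrected move when its input has law $P^k$.

Run the original and corrected walks on the same $m$ observations, with the same proposals. They agree until the first rejection. The corrected walk is stationary, and the expected number of steps is $mt/(2k)$. So the two output laws differ by at most $mt\delta/(2k)$ in expected total variation. By convexity, this remains true after averaging over subsets.

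For the corrected walk, the subset average of each $\hat P_tf_a$ is a centered U-statistic of order $m$. Its variance is at most $m/n$ times that of its kernel (Hoeffding, 1948). Theorem 2 applies to the corrected move, because that move is reversible. The averaged corrected law thus has expected $\chi^2$ divergence at most $(m/n)(\bar D/m)=\bar D/n$. Use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the triangle inequality. ∎

### B.2 Proof of Theorem 9

We prove a quantitative form of the Hammersley–Clifford theorem. Below, $C\ge1$ depends only on $s,b,\Delta$, and may change from line to line.

For $a\ne0$, let $\partial_{v,a}f(x)=f(x^{v\leftarrow a})-f(x^{v\leftarrow0})$, where the superscript overwrites a coordinate. Put
$$\psi_{v,a}=\mathbb E[\partial_{v,a}f\mid X_{N(v)}],\qquad e_{v,a}=\|\partial_{v,a}f-\psi_{v,a}\|.$$

**Step 1: the quadratic form.** Suppose that $x$ and $y$ agree on $N(v)$, with $x_v=a$ and $y_v=0$. The exchange at $v$ decreases $f(x)+f(y)$ by $\partial_{v,a}f(x)-\partial_{v,a}f(y)$. The function $\partial_{v,a}f$ does not depend on coordinate $v$, and every configuration of $N(v)$ has probability at least $b^\Delta$. Keeping only these pairs in (2) gives
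$$\langle f,Af\rangle\ge\frac{b^{\Delta+2}}{4d}\sum_{v,a}e_{v,a}^2.\tag{12}$$

**Step 2: local coefficients.** Let $S$ be a nonempty subset of some closed neighborhood $\{v\}\cup N(v)$, and let $\alpha$ assign nonzero letters to $S$. Write $\partial_{S,\alpha}=\prod_{u\in S}\partial_{u,\alpha_u}$. Let $\bar S$ consist of $S$ and all its neighbors, and define the linear functional
$$\theta_{S,\alpha}(f)=\mathbb E\,(\partial_{S,\alpha}f)(X^{\bar S\leftarrow0}).$$
Overwriting $j$ coordinates by fixed letters is an operator of norm at most $b^{-j/2}$ on $L^2(P)$. Also $|\bar S|\le(\Delta+1)^2$, and for $u\in S$ the function $\psi_{u,\alpha_u}$ depends only on coordinates in $\bar S$. Hence, for every $u\in S$,
$$\big|\theta_{S,\alpha}(f)-(\partial_{S\setminus u,\alpha}\psi_{u,\alpha_u})(0)\big|\le Ce_{u,\alpha_u}.\tag{13}$$
If $S$ is not a clique, it contains nonadjacent sites $u,u'$. The function $\psi_{u,\alpha_u}$ does not depend on coordinate $u'$. So (13) gives $|\theta_{S,\alpha}(f)|\le Ce_{u,\alpha_u}$.

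**Step 3: counting eigenvalues.** Impose the $D_{\rm cl}$ linear conditions $\theta_{S,\alpha}(f)=0$ for all cliques $S$. By Möbius inversion,
$$\psi_{v,a}(x)=\sum_{S,\alpha}(\partial_{S\setminus v,\alpha}\psi_{v,a})(0)\prod_{u\in S\setminus v}\mathbf 1\{x_u=\alpha_u\},$$
where $v\in S\subseteq\{v\}\cup N(v)$ and $\alpha_v=a$. Apply (13) with $u=v$ to each coefficient, and use the bound of Step 2 for the sets that are not cliques. This gives
$$\|\partial_{v,a}f\|\le e_{v,a}+\|\psi_{v,a}\|\le C\sum_{u\in\{v\}\cup N(v)}\ \sum_{a'}e_{u,a'}.$$
Together with (12), we obtain
$$\mathcal E(f)\le\sum_{v,a}\|\partial_{v,a}f\|^2\le Cd\,\langle f,Af\rangle.$$
A further $K(\lambda)$ linear conditions ensure that $\mathcal E(f)\ge\lambda\|f\|^2$. By the min-max principle,
$$D\big(\lambda/(Cd)\big)\le D_{\rm cl}+K(\lambda).\tag{14}$$

**Step 4: conclusion.** Apply Theorem 2 with $k=2$, $q=s^d$ and $\gamma=\lambda/(Cd)$. Take $r$ to be a constant multiple of $d$, large enough that $r\ge4d$ and $5qe^{-r}\le1/(2d)$. Since $1\le D_{\rm cl}\le Cd$, this proves the risk bound.

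Every function of the coordinates in a clique is conserved, so $D_0\ge D_{\rm cl}$. Since $P$ is positive, $K(\lambda)=0$ for small enough $\lambda$. Then (14) gives $D_0\le D_{\rm cl}$. ∎
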